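# The noise floor of comparison-based direct search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A direct-search method, in the strict sense, sees its objective only through comparisons. We determine how small such a method can make the expected gradient norm at the point it returns, when the compared values carry a deterministic error of size at most $\eta\le1$. Suppose that the derivatives of orders $\min\{p,3\}$ to $p$ are 1-Lipschitz, that the initial optimality gap and derivatives are bounded, and that the number of comparisons is not restricted. The best accuracy is then of order $\eta^{p/(p+1)}$ for $p\le3$, but it stays at $\eta^{3/4}$ for every $p\ge3$. Noisy function values give $\eta^{p/(p+1)}$ for all $p$. For $\mu$-strongly convex functions with $\mu\le1/2$, comparisons give exactly the order $\eta^{p/(p+1)}+\min\{\eta^{3/4},\eta/\sqrt\mu\}$. The constants in these results depend on $p$ only. We also show that a second-order gradient bound stated in the literature for failed poll steps is false.

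## 1 Introduction

*Direct-search methods* are commonly described as methods that use the ranks of function values and not the values themselves [12]. Their analysis rests on an error bound: if a poll step of radius $\Delta$ fails, then the gradient is $O(\Delta)$, with a constant governed by the *cosine measure* of the poll set [1, 5, 11]. When values are corrupted by errors of size $\eta$, this reasoning gives an accuracy of order $\sqrt\eta$. Finite differences do better on smoother functions, since a formula of order $p$ has accuracy $\eta^{p/(p+1)}$ (see [17]).

Audet, Hare and Jarry-Bolduc [2] extended the error bound to subspaces and to infinite poll sets, with stopping conditions as an application. They also stated a bound of order $\Delta^2$ for symmetric poll sets, which would let direct search benefit from smoothness as central differences do. That bound is false (Example 7), but it raises a basic question. *How much accuracy can be extracted from smoothness when only comparisons are available?*

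The goal of this paper is to answer this question. Consider functions with 1-Lipschitz derivatives of orders $\min\{p,3\}$ to $p$ and bounded initial data, and let $\eta\le1$. Let $\mu\le 1/2$ be a modulus of strong convexity, where $\mu=0$ means that no convexity is assumed. We prove that the smallest expected gradient norm that can be guaranteed, with any finite number of queries, is of order

$$
\eta^{p/(p+1)}+\min\Big\{\eta^{3/4},\frac{\eta}{\sqrt\mu}\Big\}\quad\text{with comparisons},\qquad\qquad \eta^{p/(p+1)}\quad\text{with values}.
$$

The constants do not depend on the dimension. Thus comparisons are as accurate as values up to order three, even on nonconvex functions. Beyond order three they gain nothing in the worst case, unless there is enough curvature. We also show that $p+1$ noisy values close the gap, and that the exponents $1/2$, $2/3$ and $3/4$ are attained with polynomially many comparisons at the cost of a factor $O(n^6)$.

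The closest earlier work is that of Wang, Zhang, Tao, Zhang and Li [18], who exploit a Lipschitz Hessian to visit an approximate stationary point using *exact* comparisons. Exact comparisons are also the subject of [9, 16]. Random comparison errors are treated in [4, 8], and bounded errors with a Lipschitz gradient in [13]. Admissible noise for highly smooth functions, when values are available, is studied in [14]. We know of no earlier result that determines the accuracy of noisy comparisons under higher-order smoothness, or that separates it from the accuracy of noisy values.

Section 2 gives the definitions and three lemmas. Section 3 proves the lower bounds. Section 4 attains them up to order three, with the help of the cosine measure relative to a subspace. Section 5 treats higher orders and states the main theorem. Section 6 bounds the number of comparisons, and Section 7 summarizes the results.

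## 2 Notation and preliminaries

The closed Euclidean ball of centre $x$ and radius $r$ in $\mathbb R^n$ is $B(x;r)$, and $B=B(0;1)$. Derivatives are measured in the operator norm. The letter $C$ denotes positive constants that depend at most on $p$.

For a finite set $D$ of nonzero vectors, $\mathrm P_D$ is the orthogonal projection onto $\operatorname{span}(D)$, and $\operatorname{cm}_D(D)$ is the cosine measure of $D$ relative to its span [2]:

$$
\operatorname{cm}_D(D)=\min_{u\in\operatorname{span}(D),\ \|u\|=1}\ \max_{d\in D}\frac{u^\top d}{\|d\|}.
$$

It follows that every vector $c$ satisfies

$$
\operatorname{cm}_D(D)\,\|\mathrm P_Dc\|\le\max_{d\in D}\frac{c^\top d}{\|d\|}.\tag{1}
$$

> Throughout the paper, $p\ge1$ is an integer, $0<\eta\le1$, $0\le\mu\le1/2$ and $G\ge2$. We read $\eta/\sqrt\mu$ as $+\infty$ when $\mu=0$.

**Definition 1 (function class).** The class $\mathcal F(p,\mu)$ consists of the functions $f\in\mathcal C^p(\mathbb R^n)$ such that

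1. $\nabla^jf$ is 1-Lipschitz for $\min\{p,3\}\le j\le p$;
2. $f(0)-\inf f\le G$, and $\|\nabla^jf(0)\|\le G$ for $1\le j\le p$;
3. if $\mu>0$, then $f$ is $\mu$-strongly convex.

A Lipschitz constant $L$ is handled by dividing $f$ and $\eta$ by $L$. By Taylor's Theorem, the derivatives of orders $1$ to $p$ are bounded by $CG(1+r)^p$ on $B(0;r)$, uniformly over the class.

**Definition 2 (noise floor).** A *blackbox* for $f$ is any function $\tilde f$ with $|\tilde f-f|\le\eta$ on $\mathbb R^n$. A *comparison* reveals whether $\tilde f(a)\le\tilde f(b)$ for two chosen points. A *comparison method* knows $n,p,\mu,G,\eta$, may be randomized, makes finitely many comparisons, and returns one point $\hat x$. Its error is the supremum of $\mathbb E\|\nabla f(\hat x)\|$ over all $f\in\mathcal F(p,\mu)$ and all blackboxes for $f$.

The *noise floor* $\varepsilon_{\rm cmp}$ is the infimum of this error over comparison methods. The noise floor $\varepsilon_{\rm val}$ is defined in the same way for methods that read the values of $\tilde f$.

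Clearly $\varepsilon_{\rm val}\le\varepsilon_{\rm cmp}$. The next notion plays the role of a positive spanning set for polynomials.

**Definition 3 (norming set).** A finite set $Z\subset B$ is *$\Lambda$-norming for degree $q$* if $\max_B|P|\le\Lambda\max_Z|P|$ for every polynomial $P$ of degree at most $q$.

The Markov–Kellogg inequality [10] states that such polynomials satisfy

$$
\max_B\|\nabla P\|\le q^2\max_B|P|.\tag{2}
$$

Hence a $1/(2q^2)$-net of $B$ is 2-norming for degree $q$.

We shall measure points against a segment that serves as a ruler. This is how Wold [19] builds a utility function from a preference relation. Below, comparisons are made on a function $F$, and $\operatorname{osc}P=\max_BP-\min_BP$.

**Lemma 4 (matching).** *Let $P$ have degree at most $q$, with $|F-P|\le\beta$ on $B$ and $\operatorname{osc}P\le R\beta$, where $R\ge2$. Let $a,b,z\in B$ satisfy $F(a)\le F(z)\le F(b)$. Then $\lceil\log_2(q^2R)\rceil$ comparisons give $t\in[0,1]$ with*
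$$|P(z)-P(a+t(b-a))|\le3\beta .$$

*Proof.* Put $\varphi(t)=P(a+t(b-a))$. Markov's inequality gives $|\varphi'|\le q^2R\beta$ on $[0,1]$. Bisection maintains an interval $[t,t']$ with $F(a+t(b-a))\le F(z)\le F(a+t'(b-a))$. When its length is at most $1/(q^2R)$, we have $\varphi(t)-2\beta\le P(z)\le\varphi(t')+2\beta\le\varphi(t)+3\beta$. ∎

We call this bisection *matching $z$ on $[a,b]$*. If $F(z)$ is not between $F(a)$ and $F(b)$, it is run anyway and returns some $t\in[0,1]$.

**Lemma 5.** *Let $P$ and $Q$ be polynomials, $\lambda\in\mathbb R$ and $\beta>0$. Suppose that $P\ge P(0)-\beta$ and $\|\nabla P-\lambda\nabla Q\|\le\kappa$ on $B$. If $y$ minimizes $\|\nabla Q\|$ over $B$, then $\|\nabla P(y)\|\le4\beta+2\kappa$.*

*Proof.* The function $P+2\beta\|\cdot\|^2$ is larger on the unit sphere than at $0$, so it has an interior minimizer $z$. There $\|\nabla P(z)\|\le4\beta$. Thus $\|\nabla P(y)\|\le|\lambda|\,\|\nabla Q(z)\|+\kappa\le4\beta+2\kappa$. ∎

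For a radius $\Delta\le 1$, define the *local gap* $\Gamma(x)=f(x)-\min_{B(x;\Delta)}f$. Stopping at a random iterate, as in [6], makes it small.

**Lemma 6.** *Let $f\in\mathcal F(p,\mu)$, $x^0=0$ and $K=\lceil G/\eta\rceil$. Suppose that $x^{k+1}\in B(x^k;\Delta)$ and $f(x^{k+1})\le\min_{B(x^k;\Delta)}f+\kappa\eta$ for all $k<K$. If $x$ is chosen uniformly among $x^0,\dots,x^{K-1}$, then $\mathbb E\,\Gamma(x)\le(\kappa+1)\eta$. Finitely many comparisons achieve $\kappa=3$.*

*Proof.* Sum the inequalities $\Gamma(x^k)\le f(x^k)-f(x^{k+1})+\kappa\eta$. For the last claim, let $x^{k+1}$ minimize $\tilde f$ over a sufficiently fine net of $B(x^k;\Delta)$. ∎

We end this section by fixing a local scaling. Let $q$ be $p$ or $\min\{p,3\}$, and let $\Delta=\eta^{1/(q+1)}$. For a point $x$, put $F(z)=\tilde f(x+\Delta z)$, and let $P$ be the Taylor polynomial of degree $q$ of $z\mapsto f(x+\Delta z)$ at $0$. On $B$ we have

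$$
|F-P|\le2\eta,\qquad \|\nabla P(z)-\Delta\nabla f(x+\Delta z)\|\le\eta,\qquad P\ge P(0)-\Gamma(x)-\eta.\tag{3}
$$

At the iterates of Lemma 6, $\operatorname{osc}P\le R\eta$ for a known number $R=(2G/\eta)^C$.

## 3 Limits on the attainable accuracy

### 3.1 Failed poll steps

The second theorem of [2, Section 4.3] considers a set $D$ of radius $\Delta$ that positively spans its span and contains a negative multiple of each of its vectors. Its part (ii) asserts that if $f(x)\le f(x+d)$ for all $d\in D$, then $\|\mathrm P_D\nabla f(x)\|$ is at most a multiple of $L_{\nabla^2f}\Delta^2$, where $L_{\nabla^2f}$ is the Lipschitz constant of the Hessian.

**Example 7.** Let $f(x)=\frac12\|x\|^2+\delta x_1$ with $\delta>0$, so that $\|\nabla f(0)\|=\delta$ and $L_{\nabla^2f}=0$.

(i) Take $D=\{\pm\Delta e_1,\dots,\pm\Delta e_n\}$ and $\delta=\Delta/2$. Then $f(d)\ge f(0)$ for all $d\in D$, so the assertion would give $\nabla f(0)=0$. The proof in [2] fails where one inequality is subtracted from another. The first-order bound in part (i) of that theorem is not affected by this example.

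(ii) Take $\delta=\sqrt{2\eta}$. Then $\min f=-\eta$, so $\tilde f=\max\{f,0\}$ is a blackbox for $f$. Every poll step at $0$ fails, whatever its directions and radius. A method that starts at $0$ and moves only when $\tilde f$ decreases is left with gradient norm $\sqrt{2\eta}$.

Any improvement on $\sqrt\eta$ must therefore use more than the comparisons between the poll points and the centre.

### 3.2 Lower bounds for all methods

The first bound is the familiar one, obtained by hiding an oscillation in the noise.

**Proposition 8.** $\varepsilon_{\rm val}\ge\frac18\eta^{p/(p+1)}$.

*Proof.* Let $\delta=(4\eta)^{1/(p+1)}$ and define
$$f_0(x)=\tfrac12(\mu+\eta/\delta^2)\|x\|^2,\qquad f_1(x)=f_0(x)+\eta\sin(x_1/\delta).$$
We have $\eta/\delta^j\le1$ for $1\le j\le p+1$. When $p=1$, we also have $\|\nabla^2f_i\|\le\mu+\frac12\le1$. Thus both functions are in $\mathcal F(p,\mu)$, and $f_0$ is a blackbox for both.

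If $\|x\|\ge\delta$, then $\|\nabla f_0(x)\|\ge\eta/\delta$. Otherwise $\|\nabla f_1(x)-\nabla f_0(x)\|\ge\eta/(2\delta)$. Hence $\|\nabla f_0\|+\|\nabla f_1\|\ge\eta/(2\delta)$ everywhere. The output has the same law for both functions, so one of the two expected errors is at least $\eta/(4\delta)$. ∎

The second bound is specific to comparisons. A quartic can be close to an increasing function of a quadratic without having the same minimizer.

**Theorem 9.** *If $p\ge3$, then $\varepsilon_{\rm cmp}\ge\frac1{16}\min\{\eta^{3/4},\eta/\sqrt\mu\}$. This remains true if the objective is known to be one of two given convex polynomials of degree at most four.*

*Proof.* Let $\delta=\max\{(24\eta)^{1/4},(12\mu)^{1/2}\}$, $A=\delta^4/24$ and $\alpha=\eta/A\le1$. With $t=x/\delta$, define

$$
f_0=A\|t\|^2,\qquad f_1=A\big(\|t\|^2+\|t\|^4+\alpha t_1\big).
$$

Both Hessians are at least $(\delta^2/12)I$, and $\|\nabla^4f_1\|=1$. The initial gaps and the derivatives at $0$ are at most $1$. Thus both functions are in $\mathcal F(p,\mu)$.

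Put $S=1+2\|t\|^2$. Then $1+4f_1/A=S^2+4\alpha t_1\ge0$, so we may define

$$
\tilde f_0=\frac A2\Big(\sqrt{1+4f_1/A}-1\Big),\qquad\tilde f_1=f_1 .
$$

Since $f_0=A(S-1)/2$,

$$
|\tilde f_0-f_0|=\frac A2\Big|\sqrt{S^2+4\alpha t_1}-S\Big|\le\frac{2\eta\|t\|}{1+2\|t\|^2}\le\eta .
$$

Hence $\tilde f_0$ is a blackbox for $f_0$. It is a strictly increasing function of $\tilde f_1$, so the two blackboxes answer every comparison identically.

The gradients with respect to $x$ satisfy $\delta\nabla f_0=2At$ and $\delta\nabla f_1=2At+4A\|t\|^2t+\eta e_1$. If $\|t\|\ge\alpha/4$, then $\delta\|\nabla f_0\|\ge\eta/2$. Otherwise $\delta\|\nabla f_1\|\ge\eta-\eta/2-\eta/16$. One of the two expected errors is therefore at least $7\eta/(32\delta)$. The result follows from $\delta\le\sqrt{12}\max\{\eta^{1/4},\sqrt\mu\}$. ∎

## 4 Smoothness up to order three

In this section we show that a cubic with an approximate interior minimizer is determined by its ranking up to a scalar factor and an additive constant, with an error of the size of the noise. We begin in one variable. Set $a_1=-1/4$ and $a_2=-1/16$.

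**Lemma 10.** *There is an absolute constant $C_0$ with the following property. If $\varphi(t)=c_1t+c_2t^2+c_3t^3\ge-\beta$ on $[-1,1]$ and $\|c\|>C_0\beta$, then*

$$
2\beta<\varphi(a_i)<\varphi(\tfrac12)-2\beta\quad(i=1,2),\qquad \varphi(t)>\varphi(a_2)+3\beta\quad(\tfrac18\le t\le\tfrac12).
$$

*Proof.* Normalize $\|c\|=1$. By compactness, it suffices to prove these strict inequalities for $\beta=0$. In that case $c_1=0$ and $|c_3|\le c_2$, so $c_2>0$ and
$$c_2t^2(1-|t|)\le\varphi(t)\le c_2t^2(1+|t|).$$
Hence $0<\varphi(a_i)\le5c_2/64<c_2/8\le\varphi(1/2)$. Moreover, $\varphi(a_2)\le17c_2/4096<c_2/128\le\varphi(t)$ on $[1/8,1/2]$. ∎

**Algorithm 1: A ranking step.** Given a $\Lambda$-norming set $Z$ for degree 3 and a number $R\ge2$:

1. **Choose a ruler.** Find a point $b\in Z$ at which $F$ is largest.
2. **Measure the poll points.** For each $z\in Z$, set $t_z=0$ if $F(z)\le F(0)$. Otherwise obtain $t_z$ by matching $z$ on $[0,b]$.
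3. **Calibrate the ruler.** For $i=1,2$, match $a_ib$ on $[0,b/2]$, and write the point found as $s_ib$. Set
$$v_i=(1,\ a_i+s_i,\ a_i^2+a_is_i+s_i^2),\qquad \hat c=v_1\times v_2,\qquad\psi(t)=\hat c_1t+\hat c_2t^2+\hat c_3t^3.$$
4. **Fit.** Find a polynomial $Q$ of degree at most 3 that minimizes $\max_{z\in Z}|Q(z)-\psi(t_z)|$.
5. **Return** a minimizer $y$ of $\|\nabla Q\|$ over $B$.

**Proposition 11.** *Let $P$ have degree at most 3. Suppose that $|F-P|\le\beta$ and $P\ge P(0)-\beta$ on $B$, and that $\operatorname{osc}P\le R\beta$, where $\beta>0$ need not be known. Then Algorithm 1 uses $O(|Z|\log R)$ comparisons, and $\|\nabla P(y)\|\le C\Lambda\beta$ with an absolute constant $C$.*

*Proof.* The count follows from Lemma 4. Subtracting a constant from $F$ and $P$, assume that $P(0)=0$. Write $\varphi(t)=P(tb)=c_1t+c_2t^2+c_3t^3$. If $F(z)\le F(0)$, then $-\beta\le P(z)\le2\beta$. Together with Lemma 4, this gives

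$$
|P(z)-\varphi(t_z)|\le3\beta\qquad(z\in Z).\tag{4}
$$

**Case (i): $\|c\|\le C_0\beta$.** By (4), $|P|\le C\beta$ on $Z$. By (2), $\|\nabla P\|\le C\Lambda\beta$ on all of $B$.

**Case (ii): $\|c\|>C_0\beta$.** Lemma 10 gives $F(0)\le F(a_ib)\le F(b/2)$, so Lemma 4 yields $|\varphi(s_i)-\varphi(a_i)|\le3\beta$. The last inequality of Lemma 10 then forces $s_2<1/8$. Since
$$\varphi(s_i)-\varphi(a_i)=(s_i-a_i)\,v_i^\top c\qquad\text{and}\qquad s_i-a_i\ge1/16,$$
we obtain $|v_i^\top c|\le48\beta$.

The third coordinate of $v_1$ is at least $\frac34a_1^2=3/64$. That of $v_2$ is at most $\max\{a_2^2,s_2^2\}\le1/64$. Both first coordinates equal $1$, so $\|v_1\times v_2\|\ge1/32$. As $1\le\|v_i\|\le2$, the angle $\vartheta\le\pi/2$ between the two lines satisfies $\sin\vartheta\ge1/128$. Thus $D=\{\pm v_1,\pm v_2\}$ has
$$\operatorname{cm}_D(D)=\sin(\vartheta/2)\ge1/256.$$

By (1), $\|\mathrm P_Dc\|\le C\beta$. The orthogonal complement of $\operatorname{span}(D)$ is spanned by $\hat c$, so $\|c-\lambda\hat c\|\le C\beta$ for some $\lambda\in\mathbb R$. With (4), this gives
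$$|P(z)-\lambda\psi(t_z)|\le C\beta\qquad(z\in Z).$$
If $\lambda\ne0$, then $P/\lambda$ is a candidate in Step 4, and so $|\lambda|\,|Q(z)-\psi(t_z)|\le C\beta$ on $Z$. This also holds if $\lambda=0$. Therefore $|P-\lambda Q|\le C\beta$ on $Z$, and (2) gives $\|\nabla P-\lambda\nabla Q\|\le C\Lambda\beta$ on $B$. Lemma 5 completes the proof. ∎

Proposition 11 supplies a valid substitute for the bound refuted in Example 7. Let $\nabla^qf$ be 1-Lipschitz with $q\le3$. Suppose that the noisy poll at $x$ fails on the infinite set $D$ of all nonzero vectors of norm at most $\Delta$ in some subspace. Run Algorithm 1 in that subspace with $R$ large enough, and take $\beta=2\eta+\Delta^{q+1}$. Then

$$
\|\mathrm P_D\nabla f(x+\Delta y)\|\le C\Lambda\,(\Delta^q+\eta/\Delta).
$$

The higher-order bound holds at a corrected point, and not at the poll centre.

**Theorem 12.** *Let $q=\min\{p,3\}$. Then $\varepsilon_{\rm cmp}\le C\eta^{q/(q+1)}$.*

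*Proof.* Let $\Delta=\eta^{1/(q+1)}$, and obtain $x$ from Lemma 6 with $\kappa=3$. Run Algorithm 1 in the local scaling at $x$ with a 2-norming set, and return $\hat x=x+\Delta y$. By (3), Proposition 11 applies with $\beta=\Gamma(x)+2\eta$. Hence
$$\Delta\,\mathbb E\|\nabla f(\hat x)\|\le C\,\mathbb E\beta+\eta\le C\eta.\qquad∎$$

## 5 Smoothness beyond order three

Step 3 of Algorithm 1 cannot work in degree four, because $t^2$ and $t^4$ rank all points alike. This section gives two ways of recovering the higher orders.

### 5.1 Strongly convex functions

Near a nondegenerate minimizer, the ranking still locates the critical point, although it no longer determines the function. To prove this uniformly, we use a theorem of Cartwright [3] (see also [7, Chapter 2]). It states that if $W(a)=\sum_kw_ka^k$ is holomorphic in the unit disc and takes each value at most $d$ times, then

$$
|W(a)|\le A_d\,\max_{0\le k\le d}|w_k|\,(1-|a|)^{-2d},
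$$

where $A_d$ depends only on $d$. Roytwarf and Yomdin [15] use valency in a similar way to obtain Bernstein inequalities for algebraic functions.

**Lemma 13.** *There is $\omega_p>0$ with the following property. Let $\pi(t)=t^2+\sum_{j=3}^p\pi_jt^j$ be a real polynomial with $|\pi_j|\le\omega_p$. For each $a\in I=[-\frac12,-\frac14]$ there is $b(a)\in[\frac3{16},\frac9{16}]$ with $\pi(b(a))=\pi(a)$, such that every polynomial $\varphi$ of degree at most $p$ satisfies*

$$
|\varphi'(0)|\le C\max_{a\in I}|\varphi(a)-\varphi(b(a))|.
$$

*Proof.* Write
$$r(a,t)=\frac{\pi(t)-\pi(a)}{t-a}=a+t+e(a,t),$$
where $e$ is a polynomial whose terms have degree at least two. Choose $\omega_p$ so that $|e|\le1/16$ for complex $|a|\le1$ and $|t|\le2$.

By Rouché's Theorem, for $|a|<1$ the function $r(a,\cdot)$ has exactly one zero $b(a)$ in $|t|<2$, and this zero is simple. Thus $b$ is holomorphic, it is real for real $a$, and $|b(a)+a|\le1/16$. Moreover, $b(0)=0$ and $b'(0)=-1$.

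Let $W(a)=\varphi(a)-\varphi(b(a))$, so that $W'(0)=2\varphi'(0)$. We may assume that $W$ is not constant. If $W(a)=w$, then $(a,b(a))$ is a solution of
$$r(a,t)=0,\qquad\varphi(a)-\varphi(t)=w.$$
It is isolated, because the zero set of $r$ is locally the graph of $b$. By Bézout's Theorem, $W$ takes each value at most $d=p^2$ times. This count includes multiplicities, since a multiple root splits into simple roots when $w$ is perturbed.

By Cartwright's theorem, the functions that take each value at most $d$ times and satisfy $\max_{k\le d}|w_k|=1$ form a normal family. No limit of such functions is identically zero, so none vanishes on all of $I$. Their maxima on $I$ are therefore bounded below by a positive constant depending only on $d$. Hence $|W'(0)|\le C\max_I|W|$. ∎

**Theorem 14.** *Let $p\ge4$. There is a constant $C_p\ge1$ such that, if $\mu\ge C_p\sqrt\eta$, then a deterministic comparison method guarantees*

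$$
\|\nabla f(\hat x)\|\le C\big(\eta^{p/(p+1)}+\eta/\sqrt\mu\big).
$$

*Proof.* Let $c=\min\{1/16,\omega_p\}$, $C_p=3072/c$ and $\rho=\min\{c\sqrt\mu,\ \eta^{1/(p+1)}\}$. Then

$$
\mu\rho^2\ge3072\,\eta.\tag{5}
$$

We shall prove that $\|\nabla f(\hat x)\|\le C\eta/\rho$.

**The method.** Every function in the class has its minimizer in $B(0;\sqrt{2G/\mu})$. Let $\Omega=B(0;\sqrt{2G/\mu}+5)$. Choose a finite net of $\Omega$ so fine that every function in the class changes by at most $\eta/4$ between a point and its nearest net point. Compare all ordered pairs of net points, and let $x$ be a best one.

Call $g\in\mathcal F(p,\mu)$ *compatible* if $g(a)\le g(b)+2\eta$ for all net points with $\tilde f(a)\le\tilde f(b)$. The objective $f$ is compatible. Write $H_g=\nabla^2g(x)$. Select a compatible $g$ for which $\|H_g\|$ is at least half of its supremum over compatible functions, and return the minimizer $y$ of $g$.

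The choice of the net gives $f(x)\le\min f+3\eta$ and $g(x)\le\min g+3\eta$. By (5), $\|x-y\|\le\sqrt{6\eta/\mu}\le\rho$, so $B(x;4\rho)\subset\Omega$. Passing to the nearest net points also shows that, for $a,b\in\Omega$,

$$
g(b)-g(a)>3\eta\quad\Longrightarrow\quad f(a)\le f(b)+3\eta.\tag{6}
$$

**The Hessians are nearly constant.** For unit vectors $u,v$ and a point $z$, the function $k(s)=u^\top\nabla^2g(z+sv)u$ satisfies $k\ge\mu$ and $|k''|\le1$. Thus $k(0)+k'(0)s+s^2/2\ge0$ for all $s$, which gives

$$
|k'(0)|\le\sqrt{2k(0)}.\tag{7}
$$

For $|s|\le4\rho\le\sqrt{k(0)}/4$, it follows that $|k(s)-k(0)|\le k(0)/2$. Hence $\frac12H_g\preceq\nabla^2g\preceq2H_g$ on $B(x;4\rho)$.

Consequently, for $\|w\|\le4\rho$, the second difference $g(x+w)+g(x-w)-2g(x)$ lies between $\frac12w^\top H_gw$ and $2w^\top H_gw$. Since $g\ge g(x)-3\eta$,

$$
\tfrac14w^\top H_gw\ \le\ \max_\pm g(x\pm w)-g(x)\ \le\ 2w^\top H_gw+3\eta.\tag{8}
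$$

The same statements hold for $f$.

**The curvature of $g$ dominates that of $f$.** Let $u$ be a unit vector and $h=u^\top H_gu$. Let $v$ be a unit eigenvector of $H_g$ for the eigenvalue $\|H_g\|$, and let $s=4\rho\sqrt{h/\|H_g\|}\le4\rho$. Choose $a=x\pm\rho u$ to maximize $f$, and $b=x\pm sv$ to maximize $g$. By (8) and (5),
$$g(b)-g(a)\ge4h\rho^2-2h\rho^2-3\eta>3\eta.$$
Using (6), (8) and $\|H_f\|\le2\|H_g\|$, we find

$$
\tfrac14\rho^2u^\top H_fu\le f(a)-f(x)\le f(b)-f(x)+3\eta\le64h\rho^2+6\eta\le66h\rho^2.
$$

Therefore $H_f\preceq264H_g$.

**The gradient at $y$.** Fix a unit vector $u$, and put

$$
\varphi(t)=f(y+t\rho u),\qquad\xi(t)=g(y+t\rho u)-g(y),\qquad\kappa=\xi''(0)\ge\mu\rho^2.
$$

From $g(x)-g(y)\le3\eta$ we get $(x-y)^\top H_g(x-y)\le12\eta$. Also $\rho^2u^\top H_gu\le2\kappa$. Now (8) for $f$ and $H_f\preceq264H_g$ give $0\le\varphi-\min f\le C\kappa$ on $[-2,2]$. By convexity, $|\varphi'|\le C\kappa$ on $[-1,1]$. On that interval $\xi''\ge\kappa/4$, and $\xi'(0)=0$, so $\xi'\ge\kappa/32$ on $[1/8,1]$.

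Write the Taylor polynomial of degree $p$ of $\xi$ at $0$ as $\frac\kappa2\pi$. By (7), $|\xi'''(0)|\le\sqrt2\,c\kappa$. For $4\le j\le p$, we have $|\xi^{(j)}(0)|\le\rho^4\le c^2\kappa$. Thus $\pi$ satisfies the hypothesis of Lemma 13. The Taylor remainders of $\xi$ and $\varphi$ on $[-1,1]$ are at most $\rho^{p+1}\le\eta$.

Let $a\in I$ and $b=b(a)$, so that $|\xi(a)-\xi(b)|\le2\eta$. Set $\sigma=192\eta/\kappa$, which is at most $1/16$ by (5). Then
$$\xi(b+\sigma)-\xi(a)\ge4\eta\qquad\text{and}\qquad\xi(a)-\xi(b-\sigma)\ge4\eta.$$
By (6),
$$\varphi(b-\sigma)-3\eta\le\varphi(a)\le\varphi(b+\sigma)+3\eta.$$
Since $|\varphi'|\le C\kappa$, this yields $|\varphi(a)-\varphi(b)|\le C\eta$. Applying Lemma 13 to the Taylor polynomial of $\varphi$ gives
$$\rho\,|u^\top\nabla f(y)|=|\varphi'(0)|\le C\eta.$$
As $u$ is arbitrary, the proof is complete. ∎

### 5.2 Adding a few function values

Without curvature, the missing information is the calibration of a single ruler. Its cost does not depend on $n$.

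**Proposition 15.** *A method that makes finitely many comparisons and reads only $p+1$ values of $\tilde f$ achieves $\mathbb E\|\nabla f(\hat x)\|\le C\eta^{p/(p+1)}$ on $\mathcal F(p,\mu)$.*

*Proof.* Take $\Delta=\eta^{1/(p+1)}$, obtain $x$ from Lemma 6 with $\kappa=3$, and use the local scaling with $q=p$. Let $Z$ be 2-norming for degree $p$, and let $a$ and $b$ be a best and a worst point of $Z$. Put $\varphi(t)=P(a+t(b-a))$. Matching on $[a,b]$ gives $|P(z)-\varphi(t_z)|\le6\eta$ for each $z\in Z$.

Read $F(a+t(b-a))$ at $t=0,1/p,\dots,1$, and let $\psi$ be the interpolating polynomial. Then $|\psi-\varphi|\le C\eta$ on $[0,1]$. Perform Steps 4 and 5 of Algorithm 1 in degree $p$. Since $P$ is a candidate in Step 4, we have $|P-Q|\le C\eta$ on $Z$. The result for $\hat x=x+\Delta y$ follows from (2), (3) and Lemma 5 with $\lambda=1$. ∎

### 5.3 The noise floor

We can now state the main result. The symbol $\asymp$ means equality up to positive factors that depend only on $p$.

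**Theorem 16.** *For all $n\ge1$, $p\ge1$, $G\ge2$, $0<\eta\le1$ and $0\le\mu\le1/2$, the noise floors on $\mathcal F(p,\mu)$ satisfy*

$$
\varepsilon_{\rm cmp}\asymp\eta^{p/(p+1)}+\min\Big\{\eta^{3/4},\frac\eta{\sqrt\mu}\Big\},\qquad\qquad\varepsilon_{\rm val}\asymp\eta^{p/(p+1)}.
$$

*Proof.* Propositions 8 and 15 give the second statement. If $p\le3$, then $\eta^{3/4}\le\eta^{p/(p+1)}$, and the first statement follows from Proposition 8 and Theorem 12.

Let $p\ge4$. The lower bound follows from Proposition 8 and Theorem 9. If $\mu<C_p\sqrt\eta$, the minimum is at least $\eta^{3/4}/\sqrt{C_p}$, and Theorem 12 gives the upper bound. Otherwise the minimum equals $\eta/\sqrt\mu$, and Theorem 14 applies. ∎

When $\mu=0$, randomization cannot be avoided. The translates of $-c\tanh(x_1)$ belong to the class for small $c>0$, and they rank all points alike. A deterministic comparison method returns the same point for all of them, and one of them has gradient norm $c$ there.

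## 6 Attaining the exponent with polynomially many comparisons

The nets used so far have exponential size. This section reaches the exponent of Theorem 12 with a polynomial number of comparisons. Only comparisons are counted, and no claim is made about the arithmetic cost of the auxiliary problems.

The first lemma minimizes a function that is known up to three linear parameters. It reduces a volume at each round, in the spirit of cutting-plane methods (see [9] for their use with comparisons).

**Lemma 17.** *Let $\Phi:B\to\mathbb R^3$ be a known continuous map with $\|\Phi\|\le1$, and let $R\ge2$ be known. Suppose that $|F-c_0-\theta^\top\Phi|\le\tau$ on $B$ for some $c_0$, $\theta$ and $\tau$ with $\|\theta\|\le R\tau$. Then $O(\log R)$ comparisons give $y\in B$ with $F(y)\le\inf_BF+7\tau$.*

*Proof.* For nonempty $S\subseteq B$, let $K(S)$ be the sum of the closed convex hull of $\Phi(S)-\Phi(S)$ and the ball of radius $1/R$ in $\mathbb R^3$. This is a symmetric convex body. Its support function at $\theta$ is

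$$
w(S)=\sup_S\theta^\top\Phi-\inf_S\theta^\top\Phi+\|\theta\|/R .
$$

Start with $S=B$, and repeat the following round with $K=K(S)$.

Choose a maximal family $z_1,\dots,z_r\in S$ with $\Phi(z_i)-\Phi(z_j)\notin K/24$ for $i\ne j$. Comparing volumes gives $r\le49^3$. Partition $S$ into cells such that the $i$th cell contains $z_i$ and satisfies $\Phi(z)-\Phi(z_i)\in K/24$. Sort the cells so that $F(z_1)\le\dots\le F(z_r)$, and let $S_j$ be the union of the first $j$ cells. If $\operatorname{vol}K(S_j)\le\frac12\operatorname{vol}K$ for some $j$, replace $S$ by $S_j$ for the largest such $j$. Otherwise return $z_1$.

Each $K(S)$ lies between the balls of radii $1/R$ and $3$. Thus there are $O(\log R)$ rounds, each with a bounded number of comparisons.

We may assume that $\theta\ne0$. Let $z^*$ minimize $\theta^\top\Phi$ over $B$, and put $v=\theta^\top(\Phi-\Phi(z^*))\ge0$. Consider the round in which $z^*$ is discarded, or the last round if it never is. Let $z^*$ lie in the $i$th cell, and write $w=w(S)$. Then $\operatorname{vol}K(S_i)>\frac12\operatorname{vol}K$, and the final output $y$ lies in $S_i$.

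We have $v(z_i)\le w/24$, so $v(z_l)\le w/24+2\tau$ for $l\le i$. Hence

$$
v\le w/12+2\tau\ \text{ on }S_i,\qquad w(S_i)\le w/12+3\tau.\tag{9}
$$

Let $\lambda=w(S_i)/w$, and choose $e\in K$ with $\theta^\top e=w$. The part of $K$ where $\theta^\top\zeta\ge\lambda w$ contains $\lambda e+(1-\lambda)\{\zeta\in K:\theta^\top\zeta\ge0\}$. By symmetry, the slab $|\theta^\top\zeta|\le\lambda w$ holds at most a fraction $1-(1-\lambda)^3\le3\lambda$ of the volume of $K$.

The set $K(S_i)$ lies in this slab and in $K$, so $\lambda>1/6$. Now (9) gives $w<36\tau$, and then $v(y)\le5\tau$. Therefore $F(y)\le\inf_BF+7\tau$. ∎

**Theorem 18.** *Let $q=\min\{p,3\}$. A randomized comparison method uses $O\big(n^3(G/\eta)\log(2G/\eta)\big)$ comparisons and achieves*
$$\mathbb E\|\nabla f(\hat x)\|\le Cn^6\eta^{q/(q+1)}\qquad\text{on }\mathcal F(p,\mu).$$

*Proof.* Let $N=\binom{n+3}3\le4n^3$. Let $Z\subset B$ be a set of Fekete points, that is, $N$ points maximizing the absolute value of the interpolation determinant in degree 3. By Cramer's rule, the Lagrange polynomials satisfy $|\ell_z|\le1$ on $B$. In particular, $Z$ is $N$-norming.

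Take $\Delta=\eta^{1/(q+1)}$, and use the local scaling at the iterate $x^k$. Match every $z\in Z$ on the segment $[a,b]$ from a best to a worst point of $Z$. Write $P(a+t(b-a))=\sum_{j=0}^3c_jt^j$, so that $|c_j|\le CR\eta$ for $j\ge1$. The polynomials $Q_j=\sum_{z\in Z}t_z^j\ell_z$ are known, and $|Q_j|\le N$ on $B$. Interpolation, Lemma 4 and (3) give

$$
\Big|F-c_0-\sum_{j=1}^3c_jQ_j\Big|\le6N\eta+2\eta\le8N\eta\qquad\text{on }B.
$$

Apply Lemma 17 with $\Phi=(Q_1,Q_2,Q_3)/(2N)$, with $\tau=8N\eta$, and with $CR$ in place of $R$. The point $x^{k+1}=x^k+\Delta y$ satisfies the hypothesis of Lemma 6 with $\kappa=58N$. Each of the $\lceil G/\eta\rceil$ steps uses $O(N\log R)$ comparisons.

Finally, run Algorithm 1 with the set $Z$ at the random iterate. Proposition 11 applies with $\Lambda=N$ and $\mathbb E\beta\le(58N+3)\eta$. Hence $\Delta\,\mathbb E\|\nabla f(\hat x)\|\le CN^2\eta$. ∎

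## 7 Conclusion

This paper determines the noise floor of comparison methods under bounded deterministic noise, for the smoothness classes of Definition 1. Example 7 shows that a failed poll step cannot certify a gradient norm below the order $\sqrt\eta$, however smooth the objective is. Theorem 12 shows that a full ranking does better and matches function values up to order three. Theorem 9 shows that the exponent $3/4$ cannot be passed, even on convex quartic polynomials. Theorem 14 and Proposition 15 recover the higher orders from curvature or from $p+1$ values, and Theorem 16 gives the exact order in every regime.

The dimension-free constants are obtained without a limit on the number of comparisons. Theorem 18 removes this restriction up to order three, with a factor $n^6$ that we do not claim to be optimal. The selection rule of Theorem 14 is not constructive, and an efficient version of it remains to be found.
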